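# NONSEPARABLE MODELS THAT ARE LESS ILL-POSED THAN THEIR LINEARIZATION

Claude

*Autonomous unpublished manuscript*

We ask whether the ill-posedness of the instrumental quantile equation can be confined to part of the support of the regressor, as it can in a linear problem. Under a completeness condition, which can hold with a single instrument, it cannot: the rank error of an approximate solution has asymptotically the same distribution on every interval. This changes convergence rates. We consider smooth nonseparable models with an exponential family first stage on $[0,1]$, where two continuous instruments move the index and its dependence on the rank. For these designs, we find the exact order of the modulus of continuity on Sobolev balls of order $l$. With $J_T=\log T/\log\log T$, a Tikhonov regularized estimator converges at rate $J_T^{-(2l-1)}$ for $l\ge2$ and $J_T^{-1}(\log J_T)^{-1/2}$ for $l=1$, whereas the linearized equation allows only $J_T^{-l}$. No confidence set that is valid for all nonseparable models with structural effect in the ball shrinks faster at these designs.

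KEYWORDS: Instrumental quantile regression, nonseparable model, nonlinear ill-posed problem, modulus of continuity, Tikhonov regularization.

## 1. INTRODUCTION

CONSIDER AN OUTCOME $Y=g(X,U)$, where $g(x,\cdot)$ is continuous and strictly increasing, the regressor $X\in[0,1]$ may be endogenous, and the rank $U\sim\mathcal U(0,1)$ is independent of an instrument $Z\in\mathcal Z=[0,1]^{d_Z}$ (Chernozhukov and Hansen (2005), Chernozhukov, Imbens, and Newey (2007)). For $\tau\in(0,1)$, the structural effect $\varphi_0=g(\cdot,\tau)$ solves

$$\mathcal A(\varphi)(Z):=P[Y\le\varphi(X)\mid Z]=\tau. \tag{1.1}$$

Gagliardini and Scaillet (GS, 2012, Proposition 1) proved that (1.1) is locally ill-posed. They used the functions $g(x,\tau+\varepsilon\sin(2\pi nx))$, which nearly solve (1.1) for large $n$ and stay away from $\varphi_0$. These functions oscillate on the whole support, with the same amplitude in rank everywhere. In a compact linear problem, the amplitude could be modulated at will, and the oscillation could be restricted to any small interval. Is the constant amplitude a convenience of the proof, or does the model force it?

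We show that the model can force it, and that the nonlinear problem can then be strictly less ill-posed than its linearization. Under a completeness condition, the rank error of an approximate solution is equidistributed over the support. An error bound on one small region therefore extends to the whole curve. For example, bunching of the regressor at a single point makes the problem well-posed among uniformly bounded functions.

Our main contribution is an exact rate for a class of smooth two-instrument designs that includes truncated normal first stages. In these designs, the data determine about $J_T=\log T/\log\log T$ polynomial moments of the error. Polynomials of degree $J$ resolve distances $1/J$ inside the interval, but distances $1/J^2$ at its endpoints. The interior governs the linearized problem, whose rate on a Sobolev ball of order $l$ is $J_T^{-l}$. By equidistribution, the endpoints govern the nonlinear problem, whose rate is $J_T^{-(2l-1)}$ for $l\ge2$. A quantile Tikhonov regularized (Q-TiR) estimator attains this rate without a source condition and without knowledge of the first stage.

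Horowitz and Lee (2007) and Chen and Pouzo (2012) obtained for the quantile model the rates of the linearized problem, which are optimal for mean regression (Chen and Reiss (2011)). Like GS, Dunker, Florens, Hohage, Johannes, and Mammen (2014), and Chen, Chernozhukov, Lee, and Newey (2014), they treated the nonlinear term as a remainder to be dominated. Here that term carries the information. Feng, Jiang, Jiao, Kang, and Liu (2026) bounded the residual of (1.1), which is the input to our modulus of continuity. Chetverikov and Wilhelm (2017) weakened ill-posedness through shape restrictions (see also Scaillet (2016)), whereas we impose none. Abstract examples show that a nonlinear equation and its linearization need not be ill-posed together (Engl, Kunisch, and Neubauer (1989), Schock (2002)), and second-order terms are known to identify finite-dimensional parameters (Dovonon and Renault (2013)). To our knowledge, the equidistribution property and the resulting rates are new.

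Section 2 proves equidistribution. Section 3 computes the modulus of continuity, and Section 4 gives matching statistical bounds. The Appendix contains the proofs.

## 2. EQUIDISTRIBUTION OF RANK ERRORS

Let $\|\cdot\|$ and $\|\cdot\|_Z$ be the norms of $L^2[0,1]$ and $L^2(F_Z)$, and let $Q_\infty(\varphi):=\|\mathcal A(\varphi)-\tau\|_Z^2$. Fix an integer $l\ge1$. The Sobolev space $H^l[0,1]$ has norm $\|\varphi\|_H^2:=\sum_{s=0}^l\|\nabla^s\varphi\|^2$. Integrals without limits are over $[0,1]$, and $c,C$ denote positive constants that may change from line to line. Let $k(x,u,z)$ be the density of $X$ given $U=u$ and $Z=z$.

ASSUMPTION 1: (i) *The density $k$ is bounded.* (ii) *$g(x,u)=\varphi_0(x)+G(x,u)$, where $\varphi_0\in H^l[0,1]$, $G\in C^{l+1}([0,1]^2)$, $G(x,\tau)=0$, and $\nabla_uG>0$.*

For a measurable $\varphi$, put $\Delta:=\varphi-\varphi_0$ and define its *rank error*

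$$h(x):=G^-(x,\Delta(x))-\tau,\qquad G^-(x,y):=\int 1\{G(x,u)\le y\}\,du.$$

The function $G^-$ is Lipschitz, and it is of class $C^{l+1}$ near $y=0$. Moreover,

$$c\min\{|\Delta(x)|,1\}\le|h(x)|\le C|\Delta(x)|, \tag{2.1}$$

$$\mathcal A(\varphi)(Z)=P[U\le\tau+h(X)\mid Z]. \tag{2.2}$$

Since $U$ is independent of $Z$, the instrument cannot detect centered functions of $U$. The next condition says that it detects everything else.

ASSUMPTION 2: *If $\xi$ is bounded and $E[\xi(X,U)\mid Z]=0$, then $\xi(x,u)$ equals a function of $u$ almost everywhere on $[0,1]^2$.*

PROPOSITION 1: *Let Assumptions* 1 *and* 2 *hold, and let $I\subset[0,1]$ be any interval of positive length.*

(a) *If $Q_\infty(\varphi_n)\to0$, the rank errors $h_n$ satisfy, for all integrable $w$ and continuous $\Phi$,*

$$\int wh_n\to0,\qquad \int w\,\Phi(h_n)-\int w\int\Phi(h_n)\to0.$$

(b) *If, in addition, $(\varphi_n)\subset H^1[0,1]$ is uniformly bounded and $\|\varphi_n-\varphi_0\|\ge\varepsilon>0$, then $\int_I(\nabla\varphi_n)^2\to\infty$.*

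(c) *Let $X^b$ equal a point $x_0\in I$ when $X\in I$, and equal $X$ otherwise. In the model $Y=g(X^b,U)$ with regressor $X^b$, every uniformly bounded sequence with $Q_\infty(\varphi_n)\to0$ satisfies $E[(\varphi_n-\varphi_0)^2(X^b)]\to0$.*

Part (a) is a converse to the construction of GS. Applied to a constant sequence, it also gives global identification. Part (b) strengthens their Proposition 1(b), since the derivative must diverge on every interval. In part (c), the nonlinear problem is well-posed although its linearization is still compact.

We verify Assumption 2 in exponential families, the usual source of completeness (Newey and Powell (2003)). Given a density $\omega$ on $[0,1]$, let

$$\kappa(x,\theta):=\omega(x)e^{\theta x}/M(\theta),\qquad M(\theta):=\int e^{\theta x}\omega(x)\,dx.$$

ASSUMPTION 3: *$k(x,u,z)=\kappa(x,\theta_0(z)+\theta_1(z)a(u))$, where* (i) *$\omega$ is strictly positive on $[0,1]$ and extends to an entire function of finite order;* (ii) *$a\in C^1[0,1]$ and $\nabla a>0$;* (iii) *$\theta_0$, $\theta_1$, and the density $f_Z$ are Lipschitz on $\mathcal Z$; and* (iv) *the law of $(\theta_0(Z),\theta_1(Z))$ dominates a positive multiple of Lebesgue measure on some nonempty open subset of $\mathbb R^2$.*

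For example, let $Z$ be uniform on $[0,1]^2$, and let $X$ given $(U,Z)$ be $N(Z_1+(1+Z_2)U,1)$ truncated to $[0,1]$.

PROPOSITION 2: *Assumption* 2 *holds in each of the following cases:* (a) *$\omega=1$ and $k(x,u,z)=\kappa(x,\theta_0(z)+a(u))$, where $a$ is continuous and strictly monotone on $[0,1]$, and $\theta_0(Z)$ has bounded infinite support;* (b) *Assumption* 3 *holds.*

Case (a) needs only one instrument.

REMARK 1: Assumption 2 is a real restriction, and it requires endogeneity. If $k$ does not depend on $u$, then (2.2) is linear in $h$ and oscillations can be localized. The assumption also fails in the untruncated Gaussian simulation design of GS, where a nonconstant function of $(X,U)$ is independent of $U$ given $Z$.

## 3. THE DEGREE OF ILL-POSEDNESS

### 3.1. *From Local to Global Errors*

Under Assumption 3, equidistribution becomes quantitative.

PROPOSITION 3: *Under Assumptions* 1 *and* 3, *there are $C,\beta>0$ with the following property. For every measurable $\varphi$, every integer $D\ge1$, and all real polynomials $p,q$ with $p\ge0$ on $[0,1]$ and $\deg p+\deg q\le D$,*

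$$\|h\|^2\int p\le C\int p\,(h-q)^2+(CD)^D\|p\|_\infty(1+\|q\|_\infty)\|\mathcal A(\varphi)-\tau\|_Z^{\beta}. \tag{3.1}$$

The left-hand side involves the global error. The first term on the right is a local approximation error, and we are free to choose where the weight $p$ concentrates.

REMARK 2: Suppose that $h$ equals a constant $q$ on an interval $I$, as with bunching. Choose $p$ with $\int p=1$ and $p\le\eta$ outside $I$. Then $\int p(h-q)^2\le2\eta(1+1/|I|)\|h\|^2$. For small fixed $\eta$, (3.1) gives the Hölder bound $\|h\|^2\le C\|\mathcal A(\varphi)-\tau\|_Z^\beta$, with no smoothness condition on $h$.

### 3.2. *The Modulus of Continuity*

The linearization of $\mathcal A$ at $\varphi_0$ is

$$A\Delta(z)=\int k(x,\tau,z)\frac{\Delta(x)}{\nabla_uG(x,\tau)}\,dx.$$

For a fixed $R>0$, define the nonlinear and linear moduli

$$\Omega(\delta):=\sup\{\|\Delta\|:\|\Delta\|_H\le R,\ \|\mathcal A(\varphi_0+\Delta)-\tau\|_Z\le\delta\},$$

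$$\Omega_A(\delta):=\sup\{\|\Delta\|:\|\Delta\|_H\le R,\ \|A\Delta\|_Z\le\delta\}.$$

Both depend on the model through $(G,k,F_Z)$ only. Let $J(\delta):=\log(1/\delta)/\log\log(1/\delta)$ and

$$\rho_l(n):=\begin{cases}n^{-1}(\log n)^{-1/2},&l=1,\\ n^{-(2l-1)},&l\ge2.\end{cases}$$

Our lower bounds need only the following consequence of Assumption 3.

ASSUMPTION 4: *Each function $k(\cdot,u,z)$ extends to an entire function, and $|k(\zeta,u,z)|\le C\exp(|\zeta|^b)$ for some $b>0$ and all $\zeta\in\mathbb C$, $u$, and $z$.*

PROPOSITION 4: (a) *Under Assumptions* 1 *and* 4, *$\Omega(\delta)\ge c\rho_l(J(\delta))$ and $\Omega_A(\delta)\ge cJ(\delta)^{-l}$ for all small $\delta$.* (b) *Under Assumptions* 1 *and* 3, *as $\delta\to0$,*

$$\Omega(\delta)\asymp\rho_l(J(\delta)),\qquad \Omega_A(\delta)\asymp J(\delta)^{-l}.$$

Thus, under Assumption 3, $\Omega(\delta)/\Omega_A(\delta)\to0$ for every $l$. By part (a), these designs have the smallest modulus, up to constants, among all designs that satisfy Assumption 4.

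The sine functions of GS do not yield part (a), because on an interval they generally leave boundary residuals of polynomial order in $1/n$. Lemma A.3 constructs a replacement: an oscillation all of whose transformations are exactly uncorrelated with every polynomial of degree less than $n$.

### 3.3. *The Role of the Nonlinearity*

Let $\varphi_\lambda$ minimize $Q_\infty(\varphi)+\lambda\|\varphi\|_H^2$. The bias term in the Bahadur representation of GS is $\mathcal B_\lambda:=[(\lambda+A^*A)^{-1}A^*A-1]\varphi_0$, where $A^*$ is the adjoint with respect to the Sobolev scalar product.

COROLLARY 1: *Fix $(G,k,F_Z)$ satisfying Assumptions* 1 *and* 3. *For all small $\lambda$,*

$$\sup_{\|\varphi_0\|_H\le1}\|\varphi_\lambda-\varphi_0\|\le C\rho_l(J(\lambda)),\qquad \sup_{\|\varphi_0\|_H\le1}\|\mathcal B_\lambda\|\ge cJ(\lambda)^{-l}.$$

For the functions that are least favorable in the linearized problem, the nonlinear term therefore cancels the regularization bias to leading order. This does not conflict with the asymptotic normality result of GS, whose source condition makes $\mathcal B_\lambda$ polynomially small.

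## 4. CONVERGENCE RATE OF THE Q-TIR ESTIMATOR

### 4.1. *Upper Bound*

We observe an i.i.d. sample $(X_t,Y_t,Z_t)$, $t=1,\dots,T$. We keep the Sobolev penalty of GS. To avoid bandwidths and boundary corrections, we replace their kernel criterion by the integrated moment criterion of Domínguez and Lobato (2004):

$$Q_T(\varphi):=\int_{\mathcal Z}\hat m(\varphi,z)^2dz,\qquad \hat m(\varphi,z):=\frac1T\sum_{t=1}^T\big(1\{Y_t\le\varphi(X_t)\}-\tau\big)1\{Z_t\le z\}.$$

Let $\hat\varphi$ minimize $Q_T(\varphi)+\lambda_T\|\varphi\|_H^2$ over $H^l[0,1]$, up to an error of at most $\lambda_T$. In the spirit of the finite-sample inference of Chernozhukov, Hansen, and Jansson (2009), let

$$\mathcal C_T:=\{\varphi:\|\varphi\|_H\le R,\ Q_T(\varphi)\le\tau(1-\tau)/(\alpha T)\},\qquad \alpha\in(0,1/2).$$

Let $\mathcal P$ be the class of all nonseparable models, as described in Section 1, with $\|\varphi_0\|_H\le R$. It places no restriction on the first stage. Put $\rho_T:=\rho_l(J_T)$.

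PROPOSITION 5: (a) *Under Assumptions* 1 *and* 3, *if $\lambda_T\asymp T^{-\gamma}$ with $0<\gamma\le1$, then $\|\hat\varphi-\varphi_0\|=O_p(\rho_T)$.* (b) *For every $T$ and every model in $\mathcal P$, $P[\varphi_0\in\mathcal C_T]\ge1-\alpha$. If the model also satisfies Assumptions* 1 *and* 3, *the $L^2$-diameter of $\mathcal C_T$ is $O_p(\rho_T)$.*

The particular criterion matters little. By Proposition 4, part (a) holds for any estimator with $\|\hat\varphi\|_H=O_p(1)$ and $Q_\infty(\hat\varphi)=O_p(T^{-c})$ for some $c>0$.

### 4.2. *Lower Bound*

PROPOSITION 6: *Let the model $P_0$ satisfy Assumptions* 1 *and* 4, *with $\|\varphi_0\|_H<R$. For large $T$, there are models $P_T\in\mathcal P$, with structural effects $\varphi_T$, such that $\|\varphi_T-\varphi_0\|\ge c\rho_T$ and the total variation distance between the laws of the sample under $P_T$ and $P_0$ tends to zero.*

*Consequently, no estimator has error $o_p(\rho_T)$ under both $P_0$ and $P_T$. Every confidence set with coverage $1-\alpha$ on $\mathcal P$ has diameter at least $c\rho_T$ with $P_0$-probability at least $1-2\alpha-o(1)$.*

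The alternatives $P_T$ satisfy full independence of the rank and the instrument, not only the restriction at the quantile $\tau$.

REMARK 3: The upper bounds hold at each fixed design satisfying Assumptions 1 and 3, and not uniformly on $\mathcal P$. The alternatives $P_T$ need not satisfy Assumption 3, so Proposition 6 does not restrict procedures that impose this form of the first stage. We do not determine the exact rate in the one-instrument design of Proposition 2(a).

## APPENDIX: PROOFS

Under Assumption 3, we take $a(\tau)=0$ without loss of generality, by replacing $\theta_0$ with $\theta_0+a(\tau)\theta_1$. We write $Kf(\theta):=\int\kappa(x,\theta)f(x)\,dx$.

### A.1. *Proof of Proposition 1*

We pass to weak limits of indicator functions, as in the theory of Young measures (Tartar (1979)).

*Step 1—Part* (a). Let $\xi_n(x,u):=1\{u\le\tau+h_n(x)\}-\tau$. Any subsequence has a further subsequence that converges weak-star in $L^\infty([0,1]^2)$ to some $\xi$. Along it, $E[\xi_n(X,U)\mid Z=z]\to E[\xi(X,U)\mid Z=z]$ for every $z$. By (2.2), the limit is zero almost surely. Assumption 2 gives $\xi=\xi(u)$, and taking expectations gives $\int\xi(u)\,du=0$. Hence $h_n=\int\xi_n(\cdot,u)\,du\to0$ weak-star. For $\Phi\in C^1$,

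$$\Phi(h_n(x))=\Phi(-\tau)+\int\Phi'(u-\tau)\,(\xi_n(x,u)+\tau)\,du,$$

so $\Phi(h_n)$ converges weak-star to a constant. Both claims thus hold along the subsequence, and therefore along the whole sequence. Continuous $\Phi$ follow by uniform approximation.

*Step 2—Parts* (b) *and* (c). Part (a) gives

$$\|h_n\|^2=|I|^{-1}\int_Ih_n^2+o(1). \tag{A.1}$$

Suppose that $\int_I(\nabla\varphi_n)^2$ is bounded along a subsequence. Then $\varphi_n$, and hence $h_n$, converges uniformly on $I$ along a further subsequence. The limit of $h_n$ is zero by part (a). By (A.1) and (2.1), $\|\varphi_n-\varphi_0\|\to0$ along it, a contradiction.

In part (c), formula (2.2) holds once $h_n$ is redefined to equal $h_n(x_0)$ on $I$. Step 1 uses only (2.2), so it applies. The choice $w=1_I$ gives $h_n(x_0)\to0$, and then (A.1) gives $\|h_n\|\to0$. We conclude by (2.1) and the boundedness of $k$.

### A.2. *Proof of Proposition 2*

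Let $\xi$ be bounded, with $E[\xi(X,U)\mid Z]=0$, and put $\xi_m(x):=\int\xi(x,u)a(u)^m\,du$. Polynomials in $a$ are dense in $C[0,1]$. It therefore suffices to show that each $\xi_m$, $m\ge0$, is constant almost everywhere.

*Step 1—Case* (a). Here $\kappa(x,\theta)=\theta e^{\theta x}/(e^\theta-1)$. This function has simple poles at $2\pi ij$, $j\in\mathbb Z\setminus\{0\}$, with residues $2\pi ij\,e^{2\pi ijx}$. Hence

$$F(\theta):=\iint\xi(x,u)\,\kappa(x,\theta+a(u))\,dx\,du$$

is holomorphic on the connected complement of the horizontal segments $2\pi ij-a([0,1])$. It vanishes on the support of $\theta_0(Z)$, so it vanishes identically. Integrate $(2\pi ij-\theta)^mF(\theta)$ along a contour that encloses the $j$th segment only. The Fubini and residue theorems give $\int\xi_m(x)e^{2\pi ijx}dx=0$ for all $j\ne0$. Thus $\xi_m$ is constant.

*Step 2—Case* (b). For $|\operatorname{Im}\zeta|\le1$, we have $\operatorname{Re}M(\zeta)\ge\cos(1)M(\operatorname{Re}\zeta)$, so $|\kappa(x,\zeta)|\le2\kappa(x,\operatorname{Re}\zeta)$. Hence

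$$F(\theta,s):=\iint\xi(x,u)\,\kappa(x,\theta+sa(u))\,dx\,du \tag{A.2}$$

is holomorphic and bounded by $2\|\xi\|_\infty$ on the product of the strips $|\operatorname{Im}\theta|<1/2$ and $|\operatorname{Im}s|<1/(2\|a\|_\infty)$. It satisfies

$$F(\theta_0(Z),\theta_1(Z))=E[\xi(X,U)\mid Z],\qquad \nabla_s^mF(\theta,0)=\nabla^m(K\xi_m)(\theta). \tag{A.3}$$

By Assumption 3(iv), $F$ vanishes on a real open set, hence identically. So $K\xi_m$ is a polynomial. It is bounded on $\mathbb R$, and thus equals a constant $c_m$. Then $\int e^{\theta x}(\xi_m-c_m)\omega\,dx=0$ for all $\theta$, which gives $\xi_m=c_m$.

### A.3. *Proof of Proposition 3*

Let $\Psi(y):=\int_\tau^{\tau+y}a(u)\,du$. By Assumption 3(ii), $cy^2\le\Psi(y)\le Cy^2$ on $[-\tau,1-\tau]$. Put $\bar\Psi:=\int\Psi(h)\omega$.

LEMMA A.1: *Let Assumptions* 1 *and* 3 *hold, and let $\delta:=\|\mathcal A(\varphi)-\tau\|_Z$. There are $C,\beta>0$, independent of $\varphi$, such that for $f=h$ and for $f=\Psi(h)-\bar\Psi$,*

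$$\Big|\int pf\omega\Big|\le(CD)^D\|p\|_\infty\,\delta^\beta$$

*for every $D\ge1$ and every polynomial $p$ of degree at most $D$. The same bound holds for any $|f|\le1$ with $\delta:=\|Kf(\theta_0(Z))\|_Z$.*

PROOF: Take $\xi(x,u)=1\{u\le\tau+h(x)\}-1\{u\le\tau\}$ in (A.2), so that $\xi_0=h$ and $\xi_1=\Psi(h)$. By (A.3) and Assumption 3(iv), the $L^2$-norm of $F$ on a fixed real rectangle is at most $C\delta$. By Cauchy's estimates, $F$ is Lipschitz there, uniformly in $\varphi$. Thus $|F|\le C\delta^{1/2}$ on the rectangle.

We use the two-constants theorem (Ransford (1995, Section 4.3)). If a function is holomorphic and bounded by $1$ on a strip, and is bounded by $\varepsilon\le1$ on a real segment, then it is bounded by $\varepsilon^{\beta'}$ on any given compact subset of the strip. The exponent $\beta'>0$ depends only on the three sets. Apply this in $\theta$ for each real $s$ in the rectangle, and then in $s$. We get $|F(\theta,s)|\le C\delta^\beta$ for $|\theta|\le1/4$ and $s$ in a fixed disc around zero.

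By (A.3) and Cauchy's estimate in $s$, both $Kh$ and $\nabla K\Psi(h)$ are bounded by $C\delta^\beta$ on $|\theta|\le1/4$. Since $K1=1$ and $K\Psi(h)(0)=\bar\Psi$, it follows that $|Kf|\le C\delta^\beta$ on this disc for both choices of $f$. Now $M(\theta)Kf(\theta)=\int e^{\theta x}f\omega\,dx$, so Cauchy's estimates give

$$\Big|\int x^jf\omega\,dx\Big|\le C4^jj!\,\delta^\beta,\qquad j\ge0.$$

By Bernstein's lemma on the growth of polynomials, $|p(\zeta)|\le(3+\sqrt8)^D\|p\|_\infty$ for $|\zeta|\le1$. The coefficients of $p$ are therefore bounded by $6^D\|p\|_\infty$. Summing over $j\le D$ proves the bound. For the last claim, repeat the argument with $F(\theta,s):=Kf(\theta)$. *Q.E.D.*

Let $\varepsilon:=(CD)^D\delta^\beta$. Applying Lemma A.1 to $p$, we obtain

$$c\|h\|^2\int p\le\bar\Psi\int p\omega\le\int p\Psi(h)\omega+\varepsilon\|p\|_\infty\le C\int ph^2\omega+\varepsilon\|p\|_\infty.$$

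Next, $h^2\le(h-q)^2+2qh$. Applying the lemma to $pq$ gives

$$\int ph^2\omega\le C\int p(h-q)^2+2\varepsilon\|p\|_\infty\|q\|_\infty. \tag{A.4}$$

These two bounds yield (3.1).

### A.4. *Proof of Proposition 4*

Step 1 proves the upper bounds. Step 2 constructs the oscillations, and Step 3 deduces the lower bounds.

*Step 1—Upper bounds.* Polynomial approximation improves near the endpoints (Timan (1963)). We need a weighted version of this fact that is familiar in spectral methods (Guo, Shen, and Wang (2009)). Let $W(x):=x(1-x)$.

LEMMA A.2: *For $f\in H^l[0,1]$ and $n\ge l$, there is a polynomial $q$ of degree less than $n+l$ with $\|q\|_\infty\le C\|f\|_H$ and $\int(f-q)^2W^{-l}\le Cn^{-2l}\|f\|_H^2$.*

PROOF: Let $L_j=c_j\nabla^jW^j$ be the orthonormal Legendre polynomials on $[0,1]$. For $j\ge l$, put $\Lambda_j:=c_j\nabla^{j-l}W^j$. Then $\nabla^l\Lambda_j=L_j$. The classical identity for associated Legendre functions reads

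$$\Lambda_j=(-1)^ld_jW^l\nabla^lL_j,\qquad d_j:=(j-l)!/(j+l)!.$$

Integrating by parts $l$ times gives $\int\Lambda_j\Lambda_iW^{-l}=d_j1\{i=j\}$.

Write $\nabla^lf=\sum_jf_jL_j$, and define $q$ by $f-q=\sum_{j\ge n}f_j\Lambda_j$. The derivatives of order less than $l$ of each term vanish at $0$. So the series converges in $H^l[0,1]$, and $\|f-q\|_\infty\le\|\nabla^lf\|$. Since $\nabla^lq=\sum_{j<n}f_jL_j$, the function $q$ is a polynomial of degree less than $n+l$. By Fatou's lemma, the weighted error is at most $d_n\|\nabla^lf\|^2$. *Q.E.D.*

The ball $\{\|\Delta\|_H\le R\}$ is compact in the sup norm. On this ball, $Q_\infty(\varphi_0+\Delta)$ is continuous in the sup norm and vanishes only at $\Delta=0$, by Propositions 1 and 2. Hence $\|\Delta\|_\infty\to0$ as $\delta\to0$, uniformly over the set that defines $\Omega(\delta)$. For small $\delta$, the chain rule applied to $G^-$ then gives $\|h\|_H\le C$.

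Write $x=\sin^2(\vartheta/2)$, $\vartheta\in[0,\pi]$, and consider the Fejér kernel

$$p_n(x):=\sin^2(n\vartheta/2)/\sin^2(\vartheta/2).$$

It is a polynomial in $x$ of degree $n-1$, and $0\le p_n\le\min\{n^2,1/x\}$. On $[0,n^{-2}]$, we have $p_n\ge(2n/\pi)^2$, so $\int p_n^l\ge cn^{2l-2}$. Also,

$$\int p_n=\int_0^\pi\sin^2(n\vartheta/2)\cot(\vartheta/2)\,d\vartheta\ge c\log n.$$

Thus $\int p_n^l\ge cn^{-2l}\rho_l(n)^{-2}$ for every $l\ge1$.

Apply (3.1) with $p=p_n^l\le W^{-l}$, with $q$ from Lemma A.2 for $f=h$, and with $D=(l+1)n$. This gives

$$\|h\|^2\,n^{-2l}\rho_l(n)^{-2}\le Cn^{-2l}+(Cn)^{(l+1)n}n^{2l}\delta^\beta.$$

Take $n=\lfloor c_1J(\delta)\rfloor$ with $c_1>0$ small. For small $\delta$, the last term is at most $\delta^{\beta/2}\le n^{-2l}$. Hence $\|h\|\le C\rho_l(n)$, and (2.1) gives $\Omega(\delta)\le C\rho_l(J(\delta))$.

For the linear problem, put $f:=\Delta/\nabla_uG(\cdot,\tau)$. Then $\|f\|_H\le C$ and $A\Delta=Kf(\theta_0(Z))$. By the last claim of Lemma A.1, applied to a fixed multiple of $f$, inequality (A.4) holds for $f$ with $p=1$. With Lemma A.2 and the same choice of $n$, it gives $\Omega_A(\delta)\le CJ(\delta)^{-l}$.

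*Step 2—Equidistributed oscillations.* We build a function whose level sets are the nodes of quadrature rules. One-parameter families of such rules are classical (Karlin and Studden (1966)). We need derivative bounds that are uniform in $n$, and we obtain them by the iteration of Graves (1950).

LEMMA A.3: *For every $n\ge2$, there is $\psi_n\in C^\infty[0,1]$ with $|\psi_n|\le1$, $\int\psi_n=0$, $\|\psi_n\|\ge c$, and $\|\psi_n\|_H\le C/\rho_l(n)$, such that*

$$\int\Phi(\psi_n)\,p=\int\Phi(\psi_n)\int p \tag{A.5}$$

*for every bounded measurable $\Phi$ and every polynomial $p$ of degree less than $n$.*

PROOF: (i) *Sampling inequalities.* With $x=\sin^2(\vartheta/2)$, we have $p(x)\,dx=S(\vartheta)\,d\vartheta$, where $S$ belongs to the space $\mathcal S$ of real sine polynomials of degree at most $n$. Give $\mathcal S$ the norm $\|\cdot\|_1$ of $L^1[0,\pi]$. Bernstein's inequality states that $\|\nabla^mS\|_1\le n^m\|S\|_1$ (Zygmund (1959, Chapter X)).

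Let $N:=400n$, $\mu:=\pi/N$, and $\varepsilon:=n\mu<0.01$. Take the nodes $\vartheta_i:=(i-1/2)\mu$, $i=1,\dots,N$. On the cell of length $\mu$ centered at $\vartheta_i$, the integral of $|f-f(\vartheta_i)|$ is at most $\mu$ times that of $|\nabla f|$, for any $f\in C^1$. Summing over cells gives

$$\mu\sum_i|\nabla^mS(\vartheta_i)|\le(1+\varepsilon)n^m\|S\|_1,\qquad \mu\sum_i|S(\vartheta_i)|\ge(1-\varepsilon)\|S\|_1, \tag{A.6}$$

$$\Big|\int_0^\pi S-\mu\sum_iS(\vartheta_i)\Big|\le\varepsilon\|S\|_1. \tag{A.7}$$

Define maps $\mathcal L_m$ from $(\mathbb R^N,|\cdot|_\infty)$ to the dual space $\mathcal S^*$ by

$$(\mathcal L_my)(S):=\mu^{m+1}\sum_iy_i\nabla^mS(\vartheta_i).$$

By (A.6), $\mathcal L_m$ has norm at most $(1+\varepsilon)\varepsilon^m$. By (A.6) and the Hahn–Banach theorem, every $\ell\in\mathcal S^*$ equals $\mathcal L_0y$ for some $y$ with $|y|_\infty\le2\|\ell\|$.

(ii) *A flow of nodes.* We look for functions $y_i(v)$ such that

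$$\sum_i\int_{\vartheta_i}^{\vartheta_i+\mu y_i(v)}S=v\int_0^\pi S,\qquad S\in\mathcal S,\ |v|\le1. \tag{A.8}$$

Consider power series $y=\sum_{j\ge1}y^{(j)}v^j$ with coefficients in $\mathbb R^N$ and norm $\|y\|_*:=\sum_j|y^{(j)}|_\infty$. They form a Banach algebra under coordinatewise multiplication. Norm the series with coefficients in $\mathcal S^*$ in the same way, and let $\mathcal L_m$ act on coefficients. The two properties at the end of (i) carry over to series. By Taylor's formula, (A.8) follows from

$$\mathcal L_0y+\mathcal N(y)=v\mathcal I,\qquad \mathcal N(y):=\sum_{m\ge1}\frac{\mathcal L_m(y^{m+1})}{(m+1)!},\qquad \mathcal I(S):=\int_0^\pi S.$$

On the ball $\|y\|_*\le2$, the map $\mathcal N$ is Lipschitz with constant $(1+\varepsilon)(e^{2\varepsilon}-1)\le3\varepsilon$, and $\mathcal N(0)=0$.

Start from $y_{[0]}:=v(1,\dots,1)$. Given $y_{[j]}$, let $r_j:=v\mathcal I-\mathcal L_0y_{[j]}-\mathcal N(y_{[j]})$. Choose $y_{[j+1]}$ so that

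$$\mathcal L_0(y_{[j+1]}-y_{[j]})=r_j,\qquad \|y_{[j+1]}-y_{[j]}\|_*\le2\|r_j\|_*.$$

By (A.7), $\|r_0\|_*\le4\varepsilon$. Since $r_{j+1}=\mathcal N(y_{[j]})-\mathcal N(y_{[j+1]})$, induction shows that the iterates stay in the ball and that $\|r_{j+1}\|_*\le6\varepsilon\|r_j\|_*$. They converge to a solution $y$ with

$$\|y-y_{[0]}\|_*\le8\varepsilon/(1-6\varepsilon)<0.1.$$

On $|v|\le1/4$, it follows that $|y_i|<0.3$ and $|\nabla y_i-1|\le0.1$. On this interval, the derivatives of each order of $y_i$ are bounded independently of $i$ and $n$. The same is then true of its inverse.

(iii) *The function.* Fix an odd, nonzero $\phi\in C^\infty$ with compact support in $(-1/4,1/4)$ and $|\phi|\le1$. Define $\psi_n:=\phi(v)$ at the points $\vartheta=\vartheta_i+\mu y_i(v)$, $|v|\le1/4$, and $\psi_n:=0$ elsewhere. These $N$ arcs are disjoint. Change variables on each arc and use the derivative of (A.8) in $v$. We get

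$$\int[\Phi(\psi_n)-\Phi(0)]\,p\,dx=\int_{-1/4}^{1/4}[\Phi(\phi(v))-\Phi(0)]\,dv\int p\,dx.$$

This proves (A.5). It also gives $\int\psi_n=0$ and $\|\psi_n\|^2=\int_{-1/4}^{1/4}\phi^2$.

Finally, $|\nabla_\vartheta^m\psi_n|\le Cn^m$ for $m\le l$. The support of $\psi_n$ lies in $\mu/5\le\vartheta\le\pi-\mu/5$, where $1/\sin\vartheta\le Cn$. Since $\nabla_x=(2/\sin\vartheta)\nabla_\vartheta$, induction gives $|\nabla_x^m\psi_n|\le C(n/\sin\vartheta)^m$. Hence, for $1\le m\le l$,

$$\|\nabla_x^m\psi_n\|^2\le Cn^{2m}\int_{\mu/5}^{\pi/2}\vartheta^{1-2m}d\vartheta\le C\rho_m(n)^{-2}\le C\rho_l(n)^{-2}.$$

*Q.E.D.*

*Step 3—Lower bounds.* Let $k_n$ be the Taylor polynomial of $k$ in $x$, at zero, of degree less than $n$. Assumption 4 and Cauchy's estimates on the circle of radius $n^{1/b}$ give, for large $n$,

$$\sup_{x,u,z}|k-k_n|\le\epsilon_n:=n^{-cn}.$$

Put $h:=\eta\rho_l(n)\psi_n$ with $\eta>0$ small, and $\Delta(x):=G(x,\tau+h(x))$. Then $\Delta=h\int\nabla_uG(\cdot,\tau+th)\,dt$. Since $H^l[0,1]$ is an algebra, the chain rule and (2.1) give

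$$\|\Delta\|_H\le C\eta,\qquad \|\Delta\|\ge c\eta\rho_l(n). \tag{A.9}$$

Let $\chi(u):=u(1-u)/(\tau(1-\tau))$. For large $n$, the map $u\mapsto u+\chi(u)h(x)$ is an increasing diffeomorphism of $[0,1]$ for each $x$. Define $U_1$ by $U=U_1+\chi(U_1)h(X)$. Its density given $Z=z$ is

$$f_1(u|z)=\int(1+\chi'(u)h(x))\,k(x,u+\chi(u)h(x),z)\,dx.$$

Replace $k$ by $k_n$. The integrand becomes a polynomial in $x$ of degree less than $n$ whose coefficients are bounded functions of $h(x)$. Apply (A.5) to each term, and replace $k_n$ by $k$ again. Uniformly in $(u,z)$,

$$\begin{aligned}f_1(u|z)&=\iint(1+\chi'(u)h(x'))\,k(x,u+\chi(u)h(x'),z)\,dx\,dx'+O(\epsilon_n)\\&=1+O(\epsilon_n),\end{aligned} \tag{A.10}$$

because $k$ integrates to one in $x$ and $\int h=0$.

Since $\chi(\tau)=1$, we have $\mathcal A(\varphi_0+\Delta)(z)=\int_0^\tau f_1(u|z)\,du=\tau+O(\epsilon_n)$. Take $n=\lceil C_1J(\delta)\rceil$ with $C_1$ large, so that the residual is at most $\delta$. Then (A.9) gives $\Omega(\delta)\ge c\rho_l(J(\delta))$.

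For the linear problem, the span of $\cos(\pi jx)$, $0\le j\le n$, has dimension $n+1$. It therefore contains a function $f$ with $\|f\|=1$ that is orthogonal to all polynomials of degree less than $n$, and $\|f\|_H\le Cn^l$. The function $\Delta:=\eta n^{-l}f\,\nabla_uG(\cdot,\tau)$ satisfies $\|\Delta\|_H\le C\eta$, $\|\Delta\|\ge c\eta n^{-l}$, and $\|A\Delta\|_Z\le\epsilon_n$. The same choice of $n$ gives $\Omega_A(\delta)\ge cJ(\delta)^{-l}$.

### A.5. *Proof of Corollary 1*

Comparison with $\varphi_0$ gives $\|\varphi_\lambda\|_H\le1$ and $Q_\infty(\varphi_\lambda)\le\lambda$. Proposition 4 with $R=2$ and $\delta=\sqrt\lambda$ yields the first bound.

The function $\varphi_0+\mathcal B_\lambda$ minimizes $\|A(\varphi-\varphi_0)\|_Z^2+\lambda\|\varphi\|_H^2$. Comparison with $\varphi=0$ shows that its norm is at most $\|A\varphi_0\|_Z/\sqrt\lambda$. The operator $A$ does not depend on $\varphi_0$. By Proposition 4, we can thus choose $\varphi_0$ with $\|\varphi_0\|_H\le1$, $\|A\varphi_0\|_Z\le\lambda$, and $\|\varphi_0\|\ge cJ(\lambda)^{-l}$. Then $\|\mathcal B_\lambda\|\ge cJ(\lambda)^{-l}-\sqrt\lambda$.

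### A.6. *Proof of Proposition 5*

*Step 1—Uniform convergence.* Fix $R'>0$. Let $m:=E\hat m$, and let $\nu_T$ be the supremum over $\|\varphi\|_H\le R'$ of the $L^2(dz)$-norm of $(\hat m-m)(\varphi,\cdot)$. The ball is bounded in the Hölder space of order $1/2$. So it has a sup-norm $\varepsilon$-net whose cardinality has logarithm at most $C\varepsilon^{-2}$.

For fixed $z$, both $\hat m$ and $m$ are nondecreasing in $\varphi$. By Assumption 1, $m(\varphi+\varepsilon,z)-m(\varphi-\varepsilon,z)\le C\varepsilon$. Bracketing and Hoeffding's inequality therefore give

$$E\sup_{\|\varphi\|_H\le R'}|(\hat m-m)(\varphi,z)|^2\le C(\varepsilon^2+\varepsilon^{-2}/T).$$

Take $\varepsilon=T^{-1/4}$ and integrate in $z$. This gives $\nu_T=O_p(T^{-1/4})$.

*Step 2—From $Q_T$ to $Q_\infty$.* Let $r:=(\mathcal A(\varphi)-\tau)f_Z$, so that $m(\varphi,z)=\int_{z'\le z}r(z')\,dz'$. By Assumption 3, both $r$ and $m(\varphi,\cdot)$ are bounded and Lipschitz, uniformly in $\varphi$. Hence $\|m\|_\infty\le C\|m\|_{L^2(dz)}^{2/(d_Z+2)}$. Averaging $r$ over cubes of side $\varepsilon\le1$ gives $\|r\|_\infty\le C(\varepsilon+\varepsilon^{-d_Z}\|m\|_\infty)$. Finally, $Q_\infty(\varphi)\le\|r\|_\infty$. Optimizing in $\varepsilon$, we find $b_1>0$ such that

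$$Q_\infty(\varphi)\le C\big(Q_T(\varphi)^{1/2}+\nu_T\big)^{b_1}\qquad\text{whenever }\|\varphi\|_H\le R'. \tag{A.11}$$

*Step 3—Conclusion.* In every nonseparable model, $EQ_T(\varphi_0)\le\tau(1-\tau)/T$. Markov's inequality gives the coverage of $\mathcal C_T$. It also gives

$$Q_T(\hat\varphi)+\lambda_T\|\hat\varphi\|_H^2\le Q_T(\varphi_0)+\lambda_T(\|\varphi_0\|_H^2+1)=O_p(\lambda_T).$$

So $\|\hat\varphi\|_H=O_p(1)$. By (A.11), $Q_\infty(\hat\varphi)$ and $\sup_{\varphi\in\mathcal C_T}Q_\infty(\varphi)$ are $O_p(T^{-c})$ for some $c>0$. Since $J(T^{-c})\asymp J_T$ for every $c>0$, Proposition 4(b) gives both rates.

### A.7. *Proof of Proposition 6*

Take $h$, $\Delta$, $U_1$, and $f_1$ from Step 3 of Section A.4. Choose $n=\lceil C_1J_T\rceil$, with $C_1$ so large that $\epsilon_n\le T^{-2}$. Let $g_T(x,u):=g(x,u+\chi(u)h(x))$. This function is continuous and strictly increasing in $u$, and $Y=g_T(X,U_1)$. Define $P_T$ by

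$$dP_T/dP_0:=1/f_1(U_1|Z).$$

Under $P_T$, the law of $Z$ is unchanged, and $U_1$ is uniform and independent of $Z$. Thus $P_T$ is a nonseparable model with structural effect $\varphi_T=g_T(\cdot,\tau)=\varphi_0+\Delta$. For small $\eta$, (A.9) gives $\|\varphi_T\|_H\le R$ and $\|\varphi_T-\varphi_0\|\ge c\rho_T$.

By (A.10), the total variation distance between the laws of the two samples is at most $CT\epsilon_n\to0$. An estimator with error $o_p(\rho_T)$ under both models would then be within $o_p(\rho_T)$ of both $\varphi_0$ and $\varphi_T$ under $P_0$, which is impossible. Likewise, a confidence set with coverage $1-\alpha$ under both models contains both functions with $P_0$-probability at least $1-2\alpha-o(1)$.
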